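\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\del}{\mathfrak{d}}
\newcommand{\dd}{\mathbf{d}}

\begin{document}

\title[From stabilizability to controllability]{From Lie-bracket-based stabilizability to asymptotic controllability, with and without cost regulation: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a driftless control-linear system with controls $\pm e_1,\dots,\pm e_m$ and sufficiently regular vector fields, a closed target with compact boundary, and a nonnegative, locally Lipschitz running cost. Fusco, Motta and Rampazzo proved that, in this setting, \emph{degree-$k$ sample stabilizability} implies \emph{global asymptotic controllability}, and that a regulated cost passes from the first property to the second with an explicit bound. We give a shorter, self-contained proof of their theorem, with the same hypotheses and the same bound. We keep their concatenation of sampling trajectories, but index it by a fixed sequence of levels truncated at the initial value. The cost estimate then holds term by term, and the uniform time estimate is a finite sum in which the initial state does not appear. The statement without cost is obtained as a special case.
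\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Sample stabilizability, asymptotic controllability, regulated cost, Lie brackets.

\smallskip
\noindent\textbf{AMS Subject classification codes.} 93B05, 93B52, 93D20.

\section{Introduction}

A control system is \emph{asymptotically controllable} to a target $\T\subset\R^n$ when every initial state can be driven towards $\T$ by some open-loop control, with uniform bounds on the excursion and on the time needed to get close to $\T$. It is \emph{stabilizable} when a feedback does this job. Continuous stabilizing feedbacks need not exist \cite{Brockett}, so one admits discontinuous ones and implements them by sampling. In the classical setting, both properties are equivalent to the existence of a Control Lyapunov Function \cite{Sontag,CLSS}. This note concerns the implication
\begin{equation}\label{impl}
\text{stabilizability}\ \Longrightarrow\ \text{asymptotic controllability}.
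\end{equation}
It requires an argument, because a sampling trajectory is only guaranteed to reach a neighbourhood of the target, whose size depends on the sampling steps.

The classical theory has been extended in two directions.
\begin{enumerate}
\item \emph{Cost regulation.} One asks that an integral cost $\int l(y,\alpha)\,ds$, with $l\ge0$, be bounded by a function of the initial state. See \cite{MR13} for controllability, \cite{LM20} for stabilizability, and \cite{LM23} for a converse Lyapunov theorem.
\item \emph{Higher order directions.} For control-linear systems one may move, approximately, along iterated Lie brackets of degree at most $k$. The corresponding Lyapunov-like functions are studied in \cite{MR18}, and feedbacks that select brackets while regulating a cost are constructed in \cite{FMR2}.
\end{enumerate}

Fusco, Motta and Rampazzo \cite[Thm.~3.1]{FMR} established \eqref{impl} in the presence of both extensions, under hypotheses {\bf (H1)}--{\bf (H2)} below. We reprove their result in full as Theorem~\ref{main}, without using any statement from the literature on stabilization.

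The underlying construction is theirs: stop a sampling trajectory when a given function $U$ reaches the next of a sequence of levels $u_i$, and restart from there. A cost-free prototype, in which a time bound is attached to each strip between two levels, is due to Lai and Motta \cite[Thm.~2.9]{LM21}. Our contribution is a simpler verification that the resulting trajectory works. In \cite{FMR} the initial value $U(x)$ is inserted among the levels, which are then renumbered, and most of the proof is spent recovering estimates that are uniform in $x$. We leave the indices alone and use the truncated levels $\min\{U(x),u_i\}$. By monotonicity, the duration of the $i$-th arc is bounded by a number depending only on $i$, so no uniformity has to be recovered.

After fixing notation, we recall the definitions in Section~\ref{sec:def}. Section~\ref{sec:main} contains the theorem and its proof, and Section~\ref{sec:comp} compares this proof with the earlier ones. References to \cite{FMR} are to its arXiv version.

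\subsection{Notation and preliminaries}
We write $a\wedge b:=\min\{a,b\}$. Monotonicity is meant in the weak sense unless it is said to be strict. The class $\Kinf$ consists of the continuous, strictly increasing, unbounded maps $\R_{\ge0}\to\R_{\ge0}$ that vanish at $0$.

The target $\T$ is a closed set with compact boundary, and $\emptyset\ne\T\ne\R^n$. We put $\Omega:=\R^n\setminus\T$ and let $\dd$ be the distance from $\T$. A continuous function $U:\overline\Omega\to\R_{\ge0}$ is \emph{positive definite} if it vanishes exactly on $\partial\Omega$, and \emph{proper} if its sublevel sets are compact.

On $\overline\Omega$, the function $\dd$ is the distance from the compact set $\partial\Omega$. Hence the sets $K_R:=\{z\in\overline\Omega:\dd(z)\le R\}$ are compact and decrease to $\partial\Omega$ as $R\downarrow0$. For a continuous, positive definite $U$, it follows that
\begin{equation}\label{mu}
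\mu(R):=\max_{K_R}U\in\,]0,+\infty[\quad\text{for }R>0,\qquad \lim_{R\to0^+}\mu(R)=0 .
\end{equation}

\section{Degree-$k$ sample stabilizability with regulated cost}\label{sec:def}

The notions in this section are those of \cite[Sec.~2]{FMR}, in condensed form.

\subsection{Admissible trajectories}
Fix an integer $k\ge1$, a Lagrangian $l:\R^n\times A\to\R_{\ge0}$, and the system
\begin{equation}\label{sys}
\dot y=\sum_{i=1}^m f_i(y)\,\alpha^i,\qquad \alpha\in A.
\end{equation}
The standing hypotheses are as follows.
\begin{itemize}
\item[\bf(H1)] $A=\{\pm e_1,\dots,\pm e_m\}\subset\R^m$, and $\T$ is closed with compact boundary.
\item[\bf(H2)] Each $l(\cdot,a)$ is locally Lipschitz. Each $f_i$ is of class $C^{k-1}$ on $\R^n$, with locally Lipschitz derivatives of order $k-1$.
\end{itemize}

\begin{definition}[Admissible pair]
Let $0<S_y\le+\infty$, let $\alpha:[0,S_y[\,\to A$ be measurable, and let $y:[0,S_y[\,\to\Omega$ be a corresponding Carath\'eodory solution of \eqref{sys}. The pair $(\alpha,y)$ is \emph{admissible from $y(0)$} if either $S_y=+\infty$ or $\dd(y(s))\to0$ as $s\to S_y^-$.
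\end{definition}

If $(\alpha,y)$ is admissible and $S_y<+\infty$, then $y$ stays in some $K_R$. It is therefore Lipschitz and has a limit in $\partial\Omega$ at $S_y$. We set $y(s)$ equal to this limit for $s\ge S_y$.

\subsection{Degree-$k$ feedback generators}
We regard iterated Lie brackets of $f_1,\dots,f_m$ as formal expressions. The \emph{degree} of a bracket is the number of its entries, so each $f_i$ has degree $1$. A signed bracket determines a finite word in the alphabet $A$ by the rules
\[
\mathsf w(f_i):=e_i,\qquad \mathsf w([B_1,B_2]):=\mathsf w(B_1)\,\mathsf w(B_2)\,\mathsf w(-B_1)\,\mathsf w(-B_2),
\]
where $\mathsf w(-B)$ is $\mathsf w(B)$ read backwards with all signs changed.

\begin{definition}[Feedback generator]
A \emph{degree-$k$ feedback generator} $\V$ assigns to each $z\in\Omega$ a signed bracket $\V(z)$ of degree $\ell(z)\le k$. For $t>0$, the control $\alpha_{z,t}:[0,t[\,\to A$ takes the letters of $\mathsf w(\V(z))$ as its successive values, on intervals of equal length.
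\end{definition}

\subsection{Sampling processes}
\begin{definition}[Scaled sampling process]
Let $x\in\Omega$ and $0=s_0<s_1<\cdots$, with $s_j\to+\infty$. The associated \emph{$\V$-sampling process} $(\alpha,y)$ from $x$ is obtained by solving \eqref{sys} with $y(0)=x$ and
\[
\alpha(s)=\alpha_{x_j,\,s_j-s_{j-1}}(s-s_{j-1})\quad\text{on }[s_{j-1},s_j[,\qquad x_j:=y(s_{j-1}),
\]
for as long as the solution exists and stays in $\Omega$. Given $\del=(\delta_1,\dots,\delta_k)\in\R^k_{>0}$, the process is \emph{$\del$-scaled} if each of its steps satisfies
\[
\tfrac{k-1}{k}\,\delta_{\ell(x_j)}\le s_j-s_{j-1}\le\delta_{\ell(x_j)}.
\]
\end{definition}

A $\del$-scaled process exists from every $x\in\Omega$. Indeed, choose recursively $s_j-s_{j-1}=\delta_{\ell(x_j)}\ge\min_h\delta_h$, and complete the partition arbitrarily if the solution stops.

\subsection{Stabilizability and controllability with regulated cost}

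\begin{definition}[Integral-cost-bound function]\label{def:icb}
An \emph{integral-cost-bound function} is a product $\mathbf\Psi(R,v,w)=\Lambda(R)\Psi(v,w)$ with these properties:
\begin{itemize}
\item $\Lambda:\R_{>0}\to\R_{>0}$ is continuous and increasing, and $\Lambda\equiv1$ when $k=1$;
\item $\Psi:\R_{>0}^2\to\R_{\ge0}$ is continuous, increasing and unbounded in $v$, and strictly decreasing in $w$;
\item $\sum_{i\ge0}\Psi(u_i,u_{i+1})<+\infty$ for some strictly decreasing sequence $(u_i)_{i\in\Z}$ that tends to $+\infty$ as $i\to-\infty$ and to $0$ as $i\to+\infty$.
\end{itemize}
\end{definition}

\begin{definition}[Stabilizability]\label{def:stab}
Let $U:\overline\Omega\to\R_{\ge0}$ be continuous, proper and positive definite. System \eqref{sys} is \emph{degree-$k$ $U$-sample stabilizable to $\T$} if there are a degree-$k$ feedback generator $\V$, functions $\Gamma,\varphi\in\Kinf$, a map $\del:\R_{>0}^2\to\R_{>0}^k$, and a map $\mathbf T:\R_{>0}^2\to\R_{>0}$, increasing in its first argument and decreasing in its second, with the following property. Whenever $0<r<R$ and $x\in\Omega$ satisfies $\dd(x)\le R$, each $\del(R,r)$-scaled $\V$-sampling process $(\alpha,y)$ from $x$ is admissible, and
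\begin{itemize}
\item[(S1)] $\dd(y(s))\le\Gamma(R)$ for all $s\ge0$;
\item[(S2)] $\mathbf t:=\inf\{s\ge0:U(y(s))\le\varphi(r)\}\le\mathbf T(R,r)$;
\item[(S3)] if $\tau>0$ and $U(y(\tau))\le\varphi(r)$, then $\dd(y(s))\le r$ for all $s\ge\tau$.
\end{itemize}
Given an integral-cost-bound function $\mathbf\Psi=\Lambda\Psi$, we add \emph{with $\mathbf\Psi$-regulated cost} if these processes also satisfy
\begin{itemize}
\item[(S4)] $\int_0^{\mathbf t}l(y,\alpha)\,ds\le\Lambda(R)\,\Psi\big(U(x),U(y(\mathbf t))\big)$.
\end{itemize}
The system is \emph{degree-$k$ sample stabilizable to $\T$} if it is degree-$k$ $U$-sample stabilizable to $\T$ for some $U$.
\end{definition}

\begin{definition}[Controllability]\label{def:gac}
System \eqref{sys} is \emph{globally asymptotically controllable} (GAC) \emph{to $\T$} if there are positive numbers $\mathbf\Gamma(R)$ and $\mathbf S(R,r)$, defined for $0<r<R$, with $\mathbf\Gamma(R)\to0$ as $R\to0$, such that each $x\in\Omega$ with $\dd(x)\le R$ is the initial point of an admissible pair $(\alpha,y)$ satisfying
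\begin{itemize}
\item[(C1)] $\dd(y(s))\le\mathbf\Gamma(R)$ for all $s\ge0$;
\item[(C2)] $\dd(y(s))\le r$ for all $s\ge\mathbf S(R,r)$;
\item[(C3)] $\dd(y(s))\to0$ as $s\to+\infty$.
\end{itemize}
We add \emph{with $\mathbf W$-regulated cost} if $\mathbf W:\overline\Omega\to\R_{\ge0}$ is continuous, proper and positive definite, and the same pair satisfies
\begin{itemize}
\item[(C4)] $\int_0^{S_y}l(y,\alpha)\,ds\le\mathbf W(x)$.
\end{itemize}
\end{definition}

\section{Main result}\label{sec:main}

For $\Psi$ and $(u_i)$ as in Definition~\ref{def:icb}, set
\begin{equation}\label{Phi}
\Phi_0(u):=\sum_{i\,:\,u_{i+1}<u}\Psi(u\wedge u_i,\,u_{i+1}),\qquad u\ge0 .
\end{equation}
For $u\in\,]u_{p+1},u_p]$ this equals $\Psi(u,u_{p+1})+\sum_{i>p}\Psi(u_i,u_{i+1})$, which is formula (17) of \cite{FMR}. The function $\Phi_0$ is finite and increasing. It tends to $0$ at $0$, because $\Phi_0(u_p)$ is a tail of a convergent series. Thus it has majorants in $\Kinf$, such as $u\mapsto u+\int_1^2\Phi_0(\sigma u)\,d\sigma$. As in \cite{FMR}, we let $\mathbf\Phi$ be any such majorant.\footnote{Unboundedness of $\mathbf\Phi$ serves only to make $\mathbf W$ proper. The cost estimate is proved with $\Phi_0$ itself, so it holds for every majorant.}

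\begin{theorem}[{Fusco, Motta and Rampazzo \cite[Thm.~3.1]{FMR}}]\label{main}
Let {\bf (H1)} and {\bf (H2)} hold.
\begin{itemize}
\item[\rm(i)] Degree-$k$ sample stabilizability of \eqref{sys} to $\T$ implies that \eqref{sys} is GAC to $\T$.
\item[\rm(ii)] Degree-$k$ $U$-sample stabilizability of \eqref{sys} to $\T$ with $\mathbf\Psi$-regulated cost implies that \eqref{sys} is GAC to $\T$ with $\mathbf W$-regulated cost, where $\mathbf W=0$ on $\partial\Omega$ and
\[
\mathbf W(x)=\Lambda\big(\varphi^{-1}(U(x))\big)\,\mathbf\Phi(U(x))\qquad\text{for }x\in\Omega.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Statement (i) is a special case of (ii). Indeed, if we replace $l$ by $0$, then (S4) holds with $\Lambda\equiv1$, $\Psi(v,w)=v^2/w$ and $u_i=2^{-i}$.

To prove (ii), abbreviate
\[
\gamma:=\Gamma\circ\varphi^{-1},\qquad\lambda:=\Lambda\circ\varphi^{-1},\qquad\theta(v,w):=\mathbf T\big(\varphi^{-1}(v),\varphi^{-1}(w)\big).
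\]
The product $\lambda\mathbf\Phi$, extended by $0$ at $0$, belongs to $\Kinf$. Hence $\mathbf W=(\lambda\mathbf\Phi)\circ U$ is continuous, proper and positive definite.

\smallskip\noindent
\emph{Step 1 (one arc). If $z\in\Omega$ and $v:=U(z)>w>0$, then some arc of a trajectory of \eqref{sys} runs in $\Omega$ from $z$ to the level set $\{U=w\}$, with}
\begin{equation}\label{arc}
\text{duration}\le\theta(v,w),\qquad \dd\le\gamma(v),\qquad\text{cost}\le\lambda(v)\Psi(v,w).
\end{equation}
First, $\dd(z)\le\varphi^{-1}(v)$. Otherwise, pick $\rho$ with $\varphi^{-1}(v)<\rho<\dd(z)$. By continuity, a $\del(\dd(z),\rho)$-scaled process from $z$ has $U(y(\tau))<\varphi(\rho)$ and $\dd(y(\tau))>\rho$ for small $\tau>0$, contrary to (S3).

We may therefore apply Definition~\ref{def:stab} at $z$ with $R=\varphi^{-1}(v)$ and $r=\varphi^{-1}(w)$. Stop a $\del(R,r)$-scaled process from $z$ at the time $\mathbf t$ of (S2). By continuity $U(y(\mathbf t))=w>0$, so $0<\mathbf t<S_y$. The three bounds in \eqref{arc} are (S2), (S1) and (S4).

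\smallskip\noindent
\emph{Step 2 (concatenation).} Let $x\in\Omega$ and $v_i:=U(x)\wedge u_i$. The indices $i$ with $u_{i+1}<U(x)$ form a half-line of $\Z$. For the first of them $v_i=U(x)$, and for each of them $v_i>u_{i+1}=v_{i+1}$. Starting at $x$ and taking these indices in increasing order, follow an arc given by Step~1 from level $v_i$ to level $u_{i+1}$. Call the resulting pair $(\alpha,y)$ and its total duration $S_y\le+\infty$. By \eqref{arc} and monotonicity, the arc of index $i$ has
\begin{equation}\label{arci}
\text{duration}\le\theta(u_i,u_{i+1}),\quad \dd\le\gamma(v_i),\quad\text{cost}\le\lambda(U(x))\Psi(v_i,u_{i+1}).
\end{equation}
Since $\gamma(v_i)\to0$, we have $\dd(y(s))\to0$ as $s\to S_y^-$. Thus $(\alpha,y)$ is admissible and (C3) holds. By \eqref{Phi}, the cost bounds in \eqref{arci} add up to $\lambda(U(x))\Phi_0(U(x))\le\mathbf W(x)$, which gives (C4).

Finally, let $0<r<R$ and $\dd(x)\le R$. Then $v_i\le U(x)\le\mu(R)$, so \eqref{mu} and \eqref{arci} give (C1) with $\mathbf\Gamma(R):=\gamma(\mu(R))$. An arc with $\gamma(u_i)\le r$ lies in $\{\dd\le r\}$. The remaining arcs come first, and their indices belong to
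\[
I(R,r):=\{i\in\Z:\ u_{i+1}<\mu(R),\ \ \gamma(u_i)>r\}.
\]
This set is finite, since its two conditions bound $i$ from below and from above, respectively. Hence (C2) holds with
\[
\mathbf S(R,r):=1+\sum_{i\in I(R,r)}\theta(u_i,u_{i+1}).\qedhere
\]
\end{proof}

\begin{remark}
Brackets and the control-linear form of \eqref{sys} enter only through the definition of a sampling process. For $k=1$ and ordinary feedbacks, the same proof therefore applies to $\dot y=F(y,a)$, where $A$ is compact, $F$ and $l\ge0$ are continuous, and $F$ is locally Lipschitz in $y$, uniformly in $a$. This extension is pointed out at the end of \cite[Sec.~3]{FMR}.
\end{remark}

\section{Comparing the proofs}\label{sec:comp}

The trajectory built for (ii) is the one used in \cite{FMR}, where the inequality $\dd\le\varphi^{-1}\circ U$ of Step~1 is also observed. Three parts of the original argument are no longer needed.

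\begin{enumerate}
\item \emph{Sequences and indices that move with $x$.} The first step of the original proof builds two auxiliary bilateral sequences, renumbered so that $U(x)$ has index $0$. It then locates $R$ and $r$ in them, using the inverse of $\Gamma$ and the inverse of a regularized comparison function between $U$ and $\dd$. Here this step disappears. The only objects introduced in its place are the maximum $\mu(R)$ and the set $I(R,r)$.

\item \emph{The proof that the time bound is uniform.} In \cite{FMR}, the time bound is a number of strips multiplied by a worst-case crossing time. Both factors are defined through indices that depend on $x$, and this dependence has to be removed afterwards. Here $x$ occurs neither in $I(R,r)$ nor in the terms of the sum.

\item \emph{A second construction for the case without cost.} In \cite{FMR}, statement (i) is obtained by setting up new sequences and indices, based on $\dd(x)$, and running the argument again. Here it is the case $l\equiv0$ of (ii).
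\end{enumerate}

The proof of \cite[Thm.~2.9]{LM21} treats ordinary feedbacks, without brackets or cost, in the $\mathcal{KL}$ formulation of stabilizability. It uses levels of $\dd$ generated recursively from the descent rate, and then constructs a new $\mathcal{KL}$ function from partial sums of the crossing times. Its levels are thus dictated by the descent rate, whereas the bound $\mathbf W$ is expressed through the prescribed levels $u_i$ of $U$. The argument above works with those levels directly and constructs no $\mathcal{KL}$ function.

\end{document}
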